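\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{Exact Completion of Stable Matrices\\ with Errors in Every Row and Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix has stability at least $k$ if its rank survives the deletion of any $k$ columns. Zhu, So and Ye showed that a stable low--rank matrix can be reconstructed exactly from a few adaptively chosen entries, and Ramazanli and P\'{o}czos later reduced the number of entries. Both guarantees require the inspected entries to be correct. We remove this requirement. Our polynomial--time algorithm reconstructs an $n\times n$ matrix of rank $r$, with row and column stability $k$, even if an adversary has overwritten up to $(k+1)/(20r)$ entries in every row and every column. It inspects $O((nr+n^2/(k+1))\log n)$ entries, needs no incoherence assumption, and works over every field. We also find the exact error threshold for unique reconstruction, which shows that the constant $1/20$ cannot be raised to $1/2$. A two--stage version of the algorithm corrects $\Theta(n/r)$ errors per row and column from only $O(nr+n\log n)$ entries when $k=\Theta(n)$ and $r=O(n/\log^2n)$. We prove that its sampling complexity is optimal up to a constant factor over a wide range of $r$ and $k$.
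\end{abstract}

\smallskip
{\bf MSC2020 Subject Classification:} 15A83, 68Q25, 68W20

\section{Introduction}
Large matrices of low rank are often measured one entry at a time, and the experimenter may decide which entry to measure next. Some measurements are then simply wrong, and repeating them does not help. Two examples illustrate this.
\begin{itemize}
\item {\bf Sensor Networks.} The squared distances between sensors form a matrix of low rank. An obstacle between two sensors distorts their reading by an unpredictable amount, and every sensor may have a few obstructed partners.
\item {\bf Preference Data.} A table of ratings is commonly modeled as a matrix of low rank. Every user may have a few ratings that do not follow the model at all, and the same is true of every item.
\end{itemize}
In both cases there may be no clean row or column, so the errors cannot be removed by discarding a few outlying rows and columns.

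We study the following model. An unknown matrix $A\in\R^{m\times n}$ has rank at most $r$. An adversary who knows $A$ and the algorithm, but not the algorithm's random choices, fixes a matrix $Z$ with few non--zero entries in each row and column. Their positions and values are arbitrary. The algorithm inspects entries of $B=A+Z$, chosen adaptively, and must output $A$ exactly.

Some assumption on $A$ is needed even when $Z=0$. We use the stability assumption of Zhu, So and Ye \cite{ZSY}, and ask two questions. How many errors can a stable matrix withstand? Can they be corrected efficiently, while inspecting about as few entries as in the error--free case?

\subsection{Related Work}
A matrix is {\it $k$--stable} if $k$ is the largest integer such that deleting any $k$ columns preserves the rank. The main theorem of \cite{ZSY} states that their randomized basis pursuit (RBP) algorithm reconstructs a $k$--stable matrix of rank $r$, with probability at least $1-\delta$, from at most
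\begin{equation} \label{eq:zsy}
nr+\frac{mnr}{k+1}\left(1+\ln\frac r\delta\right)
\end{equation}
entries. Krishnamurthy and Singh \cite{KS} and Balcan and Zhang \cite{BZ} studied adaptive sampling for a column space of coherence $\mu$, and the latter obtained the bound $O(\mu nr\log(r/\delta))$ for square matrices. The best published bound that we know for stable matrices is due to Ramazanli and P\'{o}czos \cite{RP}, whose {\it nonsparsity--number} equals $k+1$. If $A$ is $k$--stable and $A^T$ is $k'$--stable, their bound reads, after a transposition,
\begin{equation} \label{eq:rp}
r(m+n-r)+\min\left\{\frac{2mn}{k+1}\log\frac r\delta,\ \frac{2mn\,(r+2+\log(1/\delta))}{(k+1)(k'+1)}\right\}.
\end{equation}
For uniform sampling of incoherent matrices, the line of work begun by Cand\`{e}s and Recht \cite{CR} has recently reached the optimal order $\mu nr\log n$ \cite{Yan}. All these bounds are for correct entries. The algorithm of \cite{BZ} can also tolerate a few columns that have been replaced by random noise.

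Scattered gross errors are the subject of robust principal component analysis \cite{CSPW,CLMW}. When both singular subspaces have coherence at most $\mu$ and the whole matrix is observed, one can correct $\Omega(n/(\mu r))$ adversarial errors per row and column \cite{HKZ,NNSAJ}. Cherapanamjeri, Gupta and Jain \cite{CGJ} attain the same error rate from $\mu^2r^2n$ random entries, up to logarithmic factors. Algorithms that sample whole rows and columns appear in \cite{RA,CHHN}. These works are the closest to ours in their error model, but they all rely on incoherence, and a very stable matrix may have almost the largest possible coherence (Example \ref{exam:generic}). We know of no earlier guarantee against such errors under stability alone. In the other direction, our results do not subsume theirs. Coherence $\mu$ only guarantees stability of order $n/(\mu r)$, for which we correct $\Omega(n/(\mu r^2))$ errors per row and column.

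\subsection{Our Contribution}
Write $d=k+1$ and $d'=k'+1$. We obtain three results.
\begin{enumerate}
\item We strengthen the main theorem of \cite{ZSY} so that it holds in the presence of errors (Theorem \ref{thm:main}). Let $\epsilon\le1/20$, and allow $\epsilon d/r$ errors in each row and $\epsilon d'/r$ errors in each column. Our {\it voting basis pursuit} (VBP) algorithm runs in polynomial time and reconstructs $A$, with probability at least $1-\delta$, from
\begin{equation} \label{eq:ours}
O\left(r(m+n)L+\frac{mn}{d}\Big(L+\ln\frac{2r}{\delta}\Big)\right)
\end{equation}
entries, where $L=O(1+\ln(2mn/\delta)/\ln(1/\epsilon))$. For $\epsilon=0$ we have $L=1$, no row stability is needed, and (\ref{eq:ours}) has the order of the first bound in (\ref{eq:rp}). The case $\epsilon>0$ is the new one. For square matrices and $\delta=n^{-3}$, even at $\epsilon=1/20$, the bound (\ref{eq:ours}) is smaller than (\ref{eq:zsy}) by a factor of order $\min\{r,n/d\}$.

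\item We determine exactly which numbers of errors per row and column permit unique reconstruction, provided that $m\ge2(d'+r)$ and $n\ge2(d+r)$ (Theorem \ref{thm:threshold}). It follows that row stability is necessary for correcting errors, and that no algorithm can handle $\epsilon=1/2$, even if it inspects every entry.

\item We reduce the factor $L$ by a two--stage algorithm, and prove a lower bound (Theorems \ref{thm:two} and \ref{thm:lower}). For square matrices with $d=d'\ge\max\{r\ln^2n,\sqrt n\ln n\}$, this algorithm corrects $d/(200r)$ errors per row and column from
$$ O\left(nr+\min\left\{\frac{nr\ln n}{\ln(2r)},\ \frac{n^2\ln n}{d}\right\}\right) $$
entries, with failure probability at most $n^{-3}$. This is optimal up to a constant factor, except possibly when $n/r<d<(n/r)\ln n$.
\end{enumerate}

The main difficulty is that a random $r\times r$ sub--matrix may contain about $\epsilon r$ errors. Resampling until it is clean can therefore take exponential time. Our algorithm pivots on corrupted data without trying to locate the errors. We show that each error in the pivot block costs at most one extra pivot, and that when the process stops, stability forces the errors in that block to have no effect on the answer.

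Several ingredients are borrowed. Growing a non--singular sub--matrix one pivot at a time is the method of cross approximation \cite{Beb}, and is used in \cite{KrS} for rank testing and in \cite{RP} for completion. Testing a vector on a few random coordinates before reading all of it comes from \cite{KS,BZ}. Solving for a vector from a random basis of coordinates is information set decoding \cite{Pra}, which is closely related to random sample consensus \cite{FB}. Taking a majority of randomized predictions is the standard device of self--correction \cite{BLR}.

\subsection{Outline of the Paper}
Section \ref{sec:class} describes stability in terms of supports and establishes the threshold for unique reconstruction. Section \ref{sec:vbp} presents the VBP algorithm, bounds its sampling and computational complexities, and then treats the two--stage version and the lower bound. Section \ref{sec:concl} lists the questions that remain open.

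\section{Stable Matrices in the Presence of Errors} \label{sec:class}
The {\it weight} $\wt(v)$ of a vector $v$ is the number of its non--zero entries. For a matrix $M$, we write $M_{IJ}$ for the sub--matrix with rows $I$ and columns $J$, and use $*$ for the set of all rows or all columns. Throughout, $1\le r\le\min\{m,n\}$, $1\le d\le n$ and $1\le d'\le m$ are integers.

Deleting a set of columns lowers the rank exactly when some non--zero vector of the row space is supported on that set. Hence a non--zero matrix is $k$--stable if and only if the least weight of a non--zero vector in its row space is $k+1$. This suggests the following notation.

\begin{defn}
The class $\M(r,d,d')$ consists of the $m\times n$ matrices of rank at most $r$ such that every non--zero vector in the row space has weight at least $d$, and every non--zero vector in the column space has weight at least $d'$.
\end{defn}

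Every $k$--stable matrix of rank $r$ belongs to $\M(r,k+1,1)$. We shall also use the definition in a dual form. If $A\in\M(r,d,d')$, then {\it every proper subspace of the column space misses at least $d$ columns of $A$}. Indeed, a non--zero linear functional on the column space that vanishes on the subspace yields, when applied to the columns, a non--zero vector of the row space. Likewise, every proper subspace of the row space misses at least $d'$ rows.

\begin{defn}
A matrix is \emph{$(s,s')$--sparse} if each row has weight at most $s$ and each column has weight at most $s'$. A matrix $B$ is an \emph{$\epsilon$--corruption} of $A\in\M(r,d,d')$ if $Z=B-A$ is $(\epsilon d/r,\epsilon d'/r)$--sparse. The non--zero entries of $Z$ are called \emph{errors}.
\end{defn}

\begin{exam} \label{exam:generic}
A generic matrix of rank $r$ lies in $\M(r,n-r+1,m-r+1)$; see \cite{ZSY}. Multiplying rows and columns by non--zero scalars preserves this property. On the other hand, multiplying one column by a scalar that tends to infinity drives the coherence of the row space to its maximum $n/r$.
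\end{exam}

\begin{exam} \label{exam:proj}
Let $W\subset\R^{2r}$ be the column space of a $2r\times r$ Vandermonde matrix with distinct nodes, and let $\Pi$ be the orthogonal projection onto $W$. Any $r$ rows of the Vandermonde matrix are independent, so all non--zero vectors in $W$ and in $W^\perp$ have weight at least $r+1$. Thus $\Pi$ and $\Pi-I_{2r}$ both lie in $\M(r,r+1,r+1)$, although they differ only on the diagonal.
\end{exam}

\subsection{The Threshold for Unique Reconstruction}
A known linear code of distance $d$ corrects fewer than $d/2$ errors. Example \ref{exam:proj} shows that a further factor $r+1$ can be lost when the row and column spaces are unknown. These are the only obstructions.

\begin{thm} \label{thm:threshold}
Let $s,s'\ge1$ be integers, and consider the condition
\begin{equation} \label{eq:threshold}
2s<d,\qquad 2s'<d',\qquad \min\left\{\frac sd,\frac{s'}{d'}\right\}<\frac1{2(r+1)}.
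\end{equation}
If (\ref{eq:threshold}) holds, then every $B\in\R^{m\times n}$ has at most one decomposition $B=A+Z$ in which $A\in\M(r,d,d')$ and $Z$ is $(s,s')$--sparse. If (\ref{eq:threshold}) fails, and if $m\ge2(d'+r)$ and $n\ge2(d+r)$, then some $B$ has two such decompositions.
\end{thm}

\begin{proof}
Suppose that (\ref{eq:threshold}) holds. After transposing if necessary, we may assume that $2(r+1)s<d$. If $A$ and $A'$ arise from decompositions of $B$, then $A-A'$ is $(2s,2s')$--sparse. Expressing each row of $A$ in a fixed basis of rows shows that the left kernel of $A$ is spanned by row vectors $c$ of weight at most $r+1$. For such a vector, $cA'=c(A'-A)$ has weight at most $2(r+1)s<d$, and so $cA'=0$. By symmetry, $A$ and $A'$ have the same left kernel, and hence the same column space. Each column of $A-A'$ lies in that space and has weight at most $2s'<d'$. Thus $A=A'$.

Now suppose that (\ref{eq:threshold}) fails. We construct distinct $A,A'\in\M(r,d,d')$, padding with zeros to reach the size $m\times n$. Let $\mathbf 1_{a\times b}$ denote an all--ones matrix. If $2s\ge d$, take $A=\mathbf 1_{(d'+1)\times d}$ and $A'=\mathbf 1_{d'\times d}$. The case $2s'\ge d'$ is symmetric. In the remaining case, the integers $w=\lceil d/(r+1)\rceil$ and $w'=\lceil d'/(r+1)\rceil$ satisfy $w\le2s$ and $w'\le2s'$, and we take
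$$ A=\Pi\otimes\mathbf 1_{w'\times w},\qquad A'=(\Pi-I_{2r})\otimes\mathbf 1_{w'\times w}. $$
These fit because $2rw\le2(d+r)$ and $2rw'\le2(d'+r)$, and they lie in $\M(r,d,d')$ by Example \ref{exam:proj}.

In each case, $A-A'$ is supported on contiguous blocks of width at most $2s$ and height at most $2s'$, no two of which share a row or column. Let $B_{ij}=A_{ij}$ if $i+j$ is even, and $B_{ij}=A'_{ij}$ otherwise. Then both $B-A$ and $B-A'$ are $(s,s')$--sparse.
\end{proof}

Our algorithms require both $s/d$ and $s'/d'$ to be $O(1/r)$, whereas (\ref{eq:threshold}) requires this of only one of them. There is a computational reason. Let the columns of $U\in\R^{m\times r}$ form a basis of an arbitrary linear code of distance $d'$, and let $b$ differ from a codeword $u$ in at most $s'<d'/2$ places. If $V$ is an $r\times(3r+2)$ Vandermonde matrix with distinct nodes, then $[UV\ \ u]\in\M(r,2r+3,d')$, and $[UV\ \ b]$ differs from it by a $(1,s')$--sparse matrix. An efficient algorithm for the whole region (\ref{eq:threshold}) would therefore decode arbitrary linear codes up to half their distance, a task for which we know of no polynomial--time method.

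\section{The Voting Basis Pursuit (VBP) Algorithm} \label{sec:vbp}
Let $I$ and $J$ be sets of rows and columns such that the {\it pivot block} $B_{IJ}$ is non--singular. They define an {\it estimate} and a {\it residual}:
\begin{equation} \label{eq:cross}
P=B_{*J}B_{IJ}^{-1}B_{I*},\qquad R=B-P.
\end{equation}
For empty $I$ and $J$ we set $P=0$. If $R_{ij}\ne0$, then $i\notin I$ and $j\notin J$, and by the Schur complement formula the pivot block stays non--singular when $i$ and $j$ are added.

Without errors, one can pivot until $R=0$. With errors this is useless, because $B$ may have full rank. We pivot only as long as many rows of $R$ have large weight, and we choose the pivots at random. The algorithm uses the parameters $\theta=36\epsilon(1-9\epsilon)$ and
\begin{equation} \label{eq:params}
L=\min\left\{l\in\{1,2,\ldots\}:\theta^{l/2}\le\frac{\delta}{2mn}\right\},\quad
q=\left\lceil\frac nd\Big(L+12\ln\frac{20rL}{\delta}\Big)\right\rceil.
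\end{equation}

\medskip
\noindent\underline{\sc Voting Basis Pursuit (VBP) Algorithm}

\smallskip
\noindent\underline{Input}: Access to the entries of $B$, and the numbers $r,d,d',\epsilon,\delta$.
\begin{enumerate}
\item \underline{Initialization}: Draw a list $T$ of $q$ column indices, uniformly and independently. Inspect these columns.

\item \underline{Basis Pursuit Step}: Perform $L$ runs. Each run starts with $I=J=\emptyset$ and repeats the following while $|I|<2r$.
\begin{enumerate}
\item {\it Flag} row $i$ if $R_{ij}\ne0$ for at least $qd/(2n)$ of the terms $j$ of $T$. If fewer than $d'/2$ rows are flagged, end the run.
\item Choose a flagged row $i$ uniformly at random and inspect it. Choose $j$ uniformly at random from the support of $R_{i*}$ and inspect column $j$. Add $i$ to $I$ and $j$ to $J$.
\end{enumerate}
Record the estimate $P$ at the end of each run.

\item \underline{Voting}: In each position, output the value taken by more than half of the $L$ estimates, or zero if there is no such value.
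\end{enumerate}

The entries of $R$ needed in Step 2 can be computed from the inspected entries. To see the algorithm at work, let $A$ be the $n\times n$ all--ones matrix, with $n$ large, and let $Z$ be the identity. Then $B$ has full rank and no clean column. A typical run pivots once, at a position $(i,j)$ with $i\ne j$. After this, every row of the residual other than row $j$ has weight at most two, so the run ends. Its estimate is wrong only in row $j$ and column $i$. Different runs are wrong in different places, and the vote restores $A$.

\subsection{Sampling Complexity of the VBP Algorithm}
Our main result is the following.

\begin{thm} \label{thm:main}
Let $\epsilon\in[0,1/20]$ and $\delta\in(0,1)$, and let $B$ be an $\epsilon$--corruption of $A\in\M(r,d,d')$. The VBP algorithm inspects at most
$$ 2r(m+n)L+mq $$
entries of $B$, and outputs $A$ with probability at least $1-\delta$. Here $L=1$ if $\epsilon=0$, and $L=O(1+\ln(2mn/\delta)/\ln(1/\epsilon))$ otherwise. In particular, the number of inspected entries satisfies (\ref{eq:ours}).
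\end{thm}

We prepare for the proof with three propositions, all under the hypotheses of the theorem. Call a row of $R$ {\it heavy} if its weight is at least $d/2$, and {\it light} otherwise. The central object is the matrix
$$ E=A-A_{*J}B_{IJ}^{-1}A_{I*}. $$
It combines the {\it true} rows and columns with the {\it corrupted} pivot block. Whatever errors that block contains, the rows of $E$ lie in the row space of $A$, and the columns of $E$ lie in the column space of $A$. The algorithm cannot compute $E$, but the number of heavy rows reveals whether $E$ vanishes.

\begin{prop} \label{prop:gap}
Suppose that $B_{IJ}$ is non--singular and $|I|=|J|<2r$.
\begin{enumerate}
\item[(a)] A light row of $R$ has weight at most $2\epsilon d$, and a heavy row has weight at least $(1-2\epsilon)d$.
\item[(b)] If $E=0$, then at most $2\epsilon d'$ rows are heavy. If $E\ne0$, then at least $(1-2\epsilon)d'$ rows are heavy.
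\end{enumerate}
\end{prop}

\begin{proof}
Fix a row $i$ and put $c=B_{iJ}B_{IJ}^{-1}$. Then
$$ R_{i*}=(A_{i*}-cA_{I*})+(Z_{i*}-cZ_{I*}). $$
The second term is a combination of at most $2r$ rows of $Z$, so its weight is at most $2\epsilon d$. The first term lies in the row space of $A$, so it is zero or has weight at least $d$. This proves (a), and shows that row $i$ is heavy exactly when the first term is non--zero.

If $Z_{iJ}=0$, then the first term equals $E_{i*}$. At most $|J|\epsilon d'/r\le2\epsilon d'$ rows have $Z_{iJ}\ne0$. Finally, if $E\ne0$, then $E$ has a column of weight at least $d'$, and hence has at least $d'$ non--zero rows. These three facts give (b).
\end{proof}

Define an {\it ideal run} to be a run of Step 2 in which the flagged rows are exactly the heavy rows. An ideal run does not depend on $T$.

\begin{prop} \label{prop:ideal}
For every fixed position $(i_0,j_0)$, the final estimate $P$ of an ideal run satisfies $\Pr(P_{i_0j_0}\ne A_{i_0j_0})\le9\epsilon$.
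\end{prop}

\begin{proof}
Put $\kappa=\epsilon/((1-2\epsilon)r)$. By Proposition \ref{prop:gap}(b), an ideal run with $|I|<2r$ continues if and only if $E\ne0$. In that case the new row is uniform on a set of at least $(1-2\epsilon)d'$ rows. Given the past, it therefore has an error in any specified column with probability at most $\kappa$. By Proposition \ref{prop:gap}(a), the new column is uniform on a set of at least $(1-2\epsilon)d$ columns. Given the past and the new row, it has an error in any specified row with probability at most $\kappa$.

Let $I$ and $J$ be the final sets. Since there are at most $2r$ pivots,
\begin{equation} \label{eq:dirty}
\Pr(Z_{i_0J}\ne0)\le2r\kappa,\qquad \Pr(Z_{Ij_0}\ne0)\le2r\kappa.
\end{equation}
Next, fix $a,b\le2r$, and consider the event that the $a$--th pivot row and the $b$--th pivot column both exist and meet in an error. Conditioning on everything that precedes the later of these two choices shows that this event has probability at most $\kappa$. The expected number of non--zero entries of $Z_{IJ}$ is thus at most $4r^2\kappa$. If $|I|=2r$, then
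$$ 2r=\rank(B_{IJ})\le r+\rank(Z_{IJ}), $$
so $Z_{IJ}$ has at least $r$ non--zero entries. Markov's inequality gives
\begin{equation} \label{eq:overflow}
\Pr(|I|=2r)\le4r\kappa.
\end{equation}

If none of the three events in (\ref{eq:dirty}) and (\ref{eq:overflow}) occurs, then the run ends with $E=0$, and
$$ P_{i_0j_0}=B_{i_0J}B_{IJ}^{-1}B_{Ij_0}=A_{i_0J}B_{IJ}^{-1}A_{Ij_0}=A_{i_0j_0}. $$
The probability of a wrong value is therefore at most $8r\kappa=8\epsilon/(1-2\epsilon)\le9\epsilon$.
\end{proof}

It remains to compare flagged rows with heavy rows. We use the Chernoff bounds \cite[Chapter 4]{MR} in the following form. If $\xi$ is binomial and $t>0$, then
\begin{equation} \label{eq:chernoff}
\begin{aligned}
\Pr(\xi\le t)&\le\exp\left(-(\nu-t)^2/(2\nu)\right) &&\mbox{if } t\le\nu\le\mathbb E\xi,\\
\Pr(\xi\ge t)&\le(e\nu/t)^t &&\mbox{if } \mathbb E\xi\le\nu\le t.
\end{aligned}
\end{equation}
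By stochastic domination, the first bound also applies, with $\nu=Kp$, to $K$ trials whose conditional success probabilities are all at least $p$.

\begin{prop} \label{prop:check}
Let $v\in\R^n$ be fixed, let $\xi$ be the number of non--zero entries seen in $q$ independent uniform samples from $v$, and put $u=qd/n$. Here $q\ge1$ is arbitrary.
\begin{enumerate}
\item[(a)] If $\wt(v)\ge0.9d$, then $\Pr(\xi<u/2)\le e^{-u/12}$.
\item[(b)] If $\wt(v)\le2\epsilon d$, then $\Pr(\xi\ge u/2)\le(11\epsilon)^{u/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Apply (\ref{eq:chernoff}) with $t=u/2$, taking $\nu=0.9u$ for (a) and $\nu=2\epsilon u$ for (b). The resulting bounds are $e^{-4u/45}$ and $(4e\epsilon)^{u/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The algorithm inspects at most $q$ columns in Step 1, and at most $2r$ rows and $2r$ columns in each run. This gives the number of entries. The bound on $L$ follows from $\theta\le\min\{0.99,36\epsilon\}$.

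Consider first $L$ independent ideal runs, and put $p=9\epsilon<1/2$. By Proposition \ref{prop:ideal}, the probability that at least half of them are wrong in a given position is at most
$$ \sum_{l\ge L/2}\binom Llp^l(1-p)^{L-l}\le2^L\big(p(1-p)\big)^{L/2}=\theta^{L/2}\le\frac\delta{2mn}. $$
Hence their vote equals $A$ with probability at least $1-\delta/2$.

We now couple the actual runs to the ideal runs. For each iteration of each run, draw independent uniform orderings of the rows and of the columns. The actual run takes the first flagged row, the ideal run takes the first heavy row, and both take the first column in the support of the chosen residual row. Condition on all the orderings. This fixes the at most $2rL$ residuals examined by the ideal runs, and leaves the distribution of $T$ unchanged.

Fix one of these residuals. Put $\eta=\delta/(20rL)$, so that $u=qd/n\ge L+12\ln(1/\eta)$. By Propositions \ref{prop:gap}(a) and \ref{prop:check}, a heavy row is unflagged with probability at most $\eta$. Since $11\epsilon\le\min\{\theta,e^{-1/6}\}$, a light row is flagged with probability at most $\theta^{L/2}\eta\le\eta/m$. Thus, except with probability $\eta+3\eta+\eta$, the following all hold:
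\begin{enumerate}
\item[(i)] no light row is flagged;
\item[(ii)] at least two thirds of the heavy rows are flagged (by Markov's inequality);
\item[(iii)] the first heavy row in the ordering, if there is one, is flagged.
\end{enumerate}
If $E=0$, then (i) and Proposition \ref{prop:gap}(b) show that at most $0.1d'$ rows are flagged, so both runs end. If $E\ne0$, then (ii) shows that at least $0.6d'$ rows are flagged, so both runs continue, and by (i) and (iii) they choose the same pivot. By induction, all actual runs coincide with the ideal runs, except with probability $2rL\cdot5\eta=\delta/2$. This proves the theorem.
\end{proof}

The proof uses only ranks and supports, so Theorem \ref{thm:main} holds over every field. Note also that $r$ need only be an upper bound on the rank, and $d-1$ and $d'-1$ need only be lower bounds on the stabilities.

\subsection{Implementation and Complexity Analysis of the VBP Algorithm}
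We count arithmetic operations, comparisons and random draws at unit cost. A pivot at $(i,j)$ adds the rank one matrix $R_{*j}R_{i*}/R_{ij}$ to $P$, so we store $P$ as a sum of at most $2r$ such terms. The row $R_{i*}$ and the column $R_{*j}$ can then be computed in $O(r(m+n))$ operations.

We also store the residual on the distinct columns of $T$, together with their multiplicities. Updating this table and the flags takes $O(m\min\{q,n\})$ operations per pivot, and there are at most $2rL$ pivots. Finally, the $L$ estimates of one entry can be evaluated in $O(rL)$ operations, and their majority can be found in $O(L)$ operations \cite{BM}. We have proved the following.

\begin{thm} \label{thm:time}
Steps 1 and 2 of the VBP algorithm take
$$ O\big(q+r^2(m+n)L+rm\min\{q,n\}L\big) $$
operations, after which each entry of the output can be computed in $O(rL)$ operations. The whole algorithm takes $O(q+mnrL)$ operations.
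\end{thm}

The running time does not depend on the singular values of $A$ or on the sizes of the errors.

\subsection{A Two--Stage VBP Algorithm}
For constant $\epsilon$, the VBP algorithm reads a logarithmic number of bases in full. We can save most of this cost by applying it only to a random sub--matrix. Once that sub--matrix is known exactly, each row and each column of $A$ can be decoded separately, and typically needs only a few bases.

Let $0<\epsilon\le1/200$, and put
$$ \Lambda=\left\lceil\ln\frac{12(m+n)}\delta\right\rceil,\quad D=100r\Lambda,\quad G=8\Lambda,\quad h=1+\left\lceil\frac{\Lambda}{\ln(r/(5\epsilon))}\right\rceil. $$
Then $\Lambda\ge4$ and $h\le G/4$. The algorithm comes with two acceptance rules, one of which is selected in advance. It reports failure if any step cannot be completed.

\medskip
\noindent\underline{\sc Two--Stage VBP Algorithm}

\smallskip
\noindent\underline{Input}: Access to the entries of $B$, and the numbers $r,d,d',\epsilon,\delta$.
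\begin{enumerate}
\item \underline{Sub--matrix Recovery}: Draw a list $X$ of $x=\lceil2Dm/d'\rceil$ row indices and a list $Y$ of $y=\lceil2Dn/d\rceil$ column indices, uniformly and independently, keeping repetitions. Apply the VBP algorithm to the $x\times y$ matrix $B_{XY}$, with parameters $r,D,D,1/20,\delta/2$. Treat the result as $A_{XY}$. If it is zero, output zero.

\item \underline{Basis Selection}: Reserve the first $x_0=\lceil24\Lambda m/d'\rceil$ terms of $X$ as {\it checking rows}. Scan the remaining rows of $A_{XY}$ in order, and keep a row if it is outside the span of those already kept. Whenever the kept rows form a basis of the row space, record it and start afresh. Let $I_1,\ldots,I_G$ be the first $G$ bases. Obtain checking columns and column bases $J_1,\ldots,J_G$ from $Y$ in the same way.

\item \underline{Decoding}: For each column $j$, go through the row bases in an independent, uniformly random order. For the basis $I_g$, inspect $B_{I_gj}$ and compute $z=A_{I_gJ_1}^{-1}B_{I_gj}$. We call the vector $A_{*J_1}z$, which is represented by $z$, a {\it ballot}. Stop as soon as a ballot is accepted, and let $z_j$ represent it.

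{\it Rule A:} Accept a ballot when it has appeared $h$ times.

{\it Rule B:} Inspect column $j$ on the checking rows. Accept a ballot if it disagrees with $B$ on fewer than $x_0d'/(2m)$ of them.

Decode each row $i$ symmetrically, with ballots $cA_{I_1*}$ represented by $c=B_{iJ_g}A_{I_1J_g}^{-1}$. Let $c_i$ represent the accepted ballot.

\item \underline{Reconstruction}: Output the matrix with entries $c_iA_{I_1J_1}z_j$.
\end{enumerate}

All the entries of $A$ needed for these computations belong to $A_{XY}$.

\begin{thm} \label{thm:two}
Let $\epsilon\in(0,1/200]$ and $\delta\in(0,1)$, and let $B$ be an $\epsilon$--corruption of $A\in\M(r,d,d')$. Put
$$ F=\Lambda^2\left(\frac{r^2m}{d'}+\frac{r^2n}{d}+\frac{rmn}{dd'}\right). $$
The two--stage algorithm runs in time polynomial in $m$, $n$ and $\ln(1/\delta)$. With probability at least $1-\delta$, it outputs $A$, and the number of inspected entries is
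\begin{align*}
&O\left(r(m+n)\Big(1+\frac{\Lambda}{\ln(r/\epsilon)}\Big)+F\right) &&\mbox{under Rule A},\\
&O\left(r(m+n)+\Lambda\Big(\frac{mn}{d}+\frac{mn}{d'}\Big)+F\right) &&\mbox{under Rule B}.
\end{align*}
\end{thm}

The saving under Rule A comes from the next proposition: although a ballot may be wrong with probability $\epsilon$, no single wrong ballot has probability above $\epsilon/r$.

\begin{prop} \label{prop:ballot}
Suppose that $A\ne0$. Form a row basis $I$ of $A$ by scanning an infinite sequence of independent uniform rows, keeping each row that is outside the span of those already kept. Fix a column $j$, and let $v$ be the unique vector in the column space of $A$ with $v_I=B_{Ij}$.
\begin{enumerate}
\item[(a)] With probability at least $1-\epsilon$, we have $Z_{Ij}=0$, and hence $v=A_{*j}$.
\item[(b)] For every fixed vector $w\ne A_{*j}$, we have $\Pr(v=w)\le\epsilon/r$.
\end{enumerate}
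\end{prop}

\begin{proof}
Each kept row is uniform among the rows outside the current span, and there are at least $d'$ of these. It therefore has an error in column $j$ with conditional probability at most $\epsilon/r$. At most $r$ rows are kept, and (a) follows.

For (b), we may assume that $w$ lies in the column space. Then so does $f=w-A_{*j}$, and $\wt(f)\ge d'$. Let $i$ be the first term of the sequence in the support of $f$. It is uniform on that support. Now $f$ vanishes on all rows kept before $i$, and hence on every row in their span. So those rows do not yet form a basis, and row $i$ is kept. If $v=w$, then $Z_{ij}=w_i-A_{ij}=f_i\ne0$. This has probability at most $(\epsilon d'/r)/d'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The running time follows from Theorem \ref{thm:time} and Gaussian elimination. We assume that $\rho=\rank(A)\ge1$. If $A=0$, only the bound on the errors in $B_{XY}$ and the application of Theorem \ref{thm:main} below are needed.

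\smallskip
\noindent{\it The sub--matrix.} At most $n^{\rho-1}\le e^{(r-1)\Lambda}$ hyperplanes of the column space are spanned by columns of $A$, and each misses at least $d$ columns. By (\ref{eq:chernoff}), such a hyperplane misses fewer than $D$ terms of $Y$ with probability at most $e^{-D/4}=e^{-25r\Lambda}$. The columns on which a non--zero vector of the row space vanishes all lie in one of these hyperplanes. Thus, except with probability $e^{-\Lambda}$, every such vector has at least $D$ non--zero entries on $Y$. The same argument applies to the column space and $X$. On these two events, $A_{XY}$ has rank $\rho$, its rows and columns satisfy the same linear dependencies as the corresponding rows and columns of $A$, and it lies in the class $\M(r,D,D)$ of $x\times y$ matrices.

The expected number of errors of a fixed row on $Y$ is at most $y\epsilon d/(rn)\le201\epsilon\Lambda\le1.01\Lambda$. By (\ref{eq:chernoff}), this number reaches $5\Lambda=D/(20r)$ with probability at most $(1.01e/5)^{5\Lambda}\le e^{-\Lambda}$. The same holds for each column on $X$. Hence, except with probability $(m+n)e^{-\Lambda}$, the matrix $B_{XY}$ is a $(1/20)$--corruption of $A_{XY}$. Given these events, Theorem \ref{thm:main} shows that Step 1 recovers $A_{XY}$ except with probability $\delta/2$. Since $\ln(xy/\delta)=O(\Lambda)$, this step inspects
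$$ O\big(\Lambda(r(x+y)+xy/D)\big)=O(F) $$
entries.

\smallskip
\noindent{\it The bases.} For the analysis, extend $X$ and $Y$ to infinite sequences, and define the bases and ballots using the true matrix $A$. Then $I_1,\ldots,I_G$ are independent, are distributed as in Proposition \ref{prop:ballot}, and are independent of the checking rows. Each scanned row is kept with conditional probability at least $d'/m$, and $x-x_0\ge175r\Lambda m/d'$. By (\ref{eq:chernoff}), at least $rG$ of these $x-x_0$ rows are kept, except with probability $e^{-\Lambda}$. The same holds for columns. When these events occur and Step 1 succeeds, the algorithm finds exactly the bases just defined.

Call $I_g$ {\it clean} for column $j$ if $Z_{I_gj}=0$. A clean basis yields the correct ballot $A_{*j}$. By Proposition \ref{prop:ballot}(a) and (\ref{eq:chernoff}), at least $3G/4$ of the bases are clean for column $j$, except with probability $(4e\epsilon)^{G/4}\le e^{-\Lambda}$. The same holds for each row.

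\smallskip
\noindent{\it Rule A.} The ballots for a fixed column are independent and identically distributed, and we may extend them to an infinite sequence. They take finitely many values. Let $p_w$ be the probability of a wrong value $w$. If $w$ appears $h$ times before the correct value does, then at least $h$ of the first $2h-1$ ballots that take one of these two values are equal to $w$. This has probability at most
$$ \binom{2h-1}{h}\left(\frac{p_w}{1-\epsilon}\right)^h\le(5p_w)^h. $$
By Proposition \ref{prop:ballot}, $p_w\le\epsilon/r$ and $\sum_wp_w\le\epsilon$. The probability of accepting a wrong ballot is therefore at most $5\epsilon(5\epsilon/r)^{h-1}\le e^{-\Lambda}$.

\smallskip
\noindent{\it Rule B.} The correct ballot differs from $B_{*j}$ in at most $\epsilon d'$ places, and a wrong ballot differs from it in at least $(1-\epsilon)d'$ places. Apply Proposition \ref{prop:check} with $m,d',x_0$ in place of $n,d,q$, so that $u\ge24\Lambda$. Each ballot is misjudged with probability at most $e^{-2\Lambda}$. Some ballot for column $j$ is thus misjudged with probability at most $Ge^{-2\Lambda}\le e^{-\Lambda}$.

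Both arguments apply equally to rows. Outside the exceptional events, every row and column has enough clean bases and accepts its correct ballot. Then $c_iA_{I_1J_1}z_j=c_iA_{I_1j}=A_{ij}$ for all $i$ and $j$.

\smallskip
\noindent{\it The number of ballots.} Let $h_0=h$ under Rule A, and $h_0=1$ under Rule B. Outside the exceptional events, each row and column stops no later than its $h_0$--th clean basis. It suffices to count the trials made when each continues up to that basis. Condition on the bases, and suppose that each row and column has at least $3G/4$ clean ones. Since the orders are random and independent, each trial is clean with conditional probability at least $(3G/4-h_0)/G\ge1/2$. Put $K=4(m+n)h_0+16\Lambda$. If there are more than $K$ trials, then at most $K/4$ of the first $K$ are clean. By (\ref{eq:chernoff}), this has probability at most $e^{-K/16}\le e^{-\Lambda}$.

Each ballot costs at most $r$ entries, and Rule B inspects a further $O(\Lambda(mn/d+mn/d'))$ entries on the checking rows and columns. As $r\Lambda\le F$, we obtain the stated bounds. The exceptional events have total probability at most
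$$ \frac\delta2+\big(5+3(m+n)\big)e^{-\Lambda}\le\delta. \qedhere $$
\end{proof}

\subsection{A Lower Bound on the Sampling Complexity}
We finally show that the logarithmic factor under Rule A is a real cost of the errors. The first bound below is the usual count of degrees of freedom (cf.~\cite{ZSY}), and the second comes from a two--point argument.

\begin{thm} \label{thm:lower}
Let $d\le n-r+1$, $d'\le m-r+1$ and $\delta\in(0,1/4]$, and let $1\le s\le d$ be an integer. Suppose that for every $A\in\M(r,d,d')$ and every $(s,1)$--sparse $Z$, a randomized adaptive algorithm, with probability at least $1-\delta$, outputs $A$ after inspecting at most $Q$ entries of $A+Z$. Then, with $\rho=\min\{r,\lfloor n/d\rfloor\}$,
$$ Q\ge mr\qquad\mbox{and}\qquad Q\ge\frac{m\rho}4\min\left\{\frac s2,\ \frac{\ln(1/(2\delta))}{\ln(2d/s)}\right\}. $$
\end{thm}

\begin{proof}
For the first bound, let $Z=0$ and $A=UV$, where $V$ is a fixed $r\times n$ Vandermonde matrix with distinct nodes and $U$ is an $m\times r$ standard Gaussian matrix. Almost surely $A\in\M(r,d,d')$. Fix the random choices of the algorithm and a set $\Omega$ of fewer than $mr$ positions. There is a non--zero direction in which $U$ can move without changing $UV$ on $\Omega$. On each line in this direction, at most one point $U$ makes the algorithm inspect exactly $\Omega$ and answer correctly. By Fubini's theorem this event has probability zero. There are finitely many sets $\Omega$, so $Q\ge mr$.

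For the second bound, fix $U\in\R^{m\times\rho}$ with all $\rho\times\rho$ minors non--zero. Form $A$ by repeating each column of $U$ exactly $d$ times and padding with zero columns. Then $A\in\M(r,d,d')$. Call the $d$ copies of an entry of $U$ a {\it cell}.

Run the algorithm on $A$ without errors, and let $\mathcal E$ be the event that it outputs $A$ after at most $Q$ inspections. For one of the $m\rho$ cells, the number of inspected entries in that cell, multiplied by the indicator of $\mathcal E$, has expectation at most $Q/(m\rho)$. Put $t=4Q/(m\rho)$. By Markov's inequality, with probability at least $1-\delta-1/4\ge1/2$, the event $\mathcal E$ occurs and at most $t$ entries of this cell are inspected. If $t>s/2$ we are done, so assume that $t\le s/2$.

Perturb the corresponding entry of $U$, keeping all the $\rho\times\rho$ minors non--zero. This gives a matrix $A'\ne A$ in $\M(r,d,d')$. Form $B$ from $A'$ by restoring the old value on a uniformly random set of $s$ positions of the cell. Then $B-A'$ is $(s,1)$--sparse. The random set contains any given set of at most $t$ positions with probability at least $(s/(2d))^t$. If it contains all the positions of the cell inspected in the run on $A$, then the run on $B$ is identical. Hence, on input $B$, the algorithm outputs the wrong matrix $A$ with probability at least $\frac12(s/(2d))^t$. This is at most $\delta$, which gives the bound.
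\end{proof}

\begin{cor} \label{cor:tight}
Let $m=n$ be sufficiently large, let $d=d'$, and suppose that
$$ \max\{r\ln^2n,\sqrt n\ln n\}\le d\le n-r+1. $$
With probability at least $1-n^{-3}$, a matrix in $\M(r,d,d)$ with up to $d/(200r)$ errors in each row and column can be reconstructed in polynomial time from
$$ O\left(nr+\min\left\{\frac{nr\ln n}{\ln(2r)},\ \frac{n^2\ln n}{d}\right\}\right) $$
entries. If $d\le n/r$ or $d\ge(n/r)\ln n$, then no algorithm can improve on this bound by more than a constant factor.
\end{cor}

\begin{proof}
Take $\epsilon=1/200$ and $\delta=n^{-3}$ in Theorem \ref{thm:two}, and use the cheaper rule. The assumption on $d$ gives $F=O(nr)$. If $d\ge(n/r)\ln n$, then the bound is $O(nr)$, which matches the first part of Theorem \ref{thm:lower}. If $d\le n/r$, apply the second part with $\rho=r$ and $s=\lfloor d/(200r)\rfloor$. For large $n$ we have $s\ge\ln n$ and $\ln(2d/s)=O(\ln(2r))$, so $Q=\Omega(nr\ln n/\ln(2r))$.
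\end{proof}

\section{Conclusion} \label{sec:concl}
Stability was introduced in \cite{ZSY} as a condition for reconstructing a matrix from a few correct entries. We have shown that it also allows adversarial errors in every row and column to be corrected in polynomial time. The tolerated error level $\epsilon$ is within a factor of ten of one at which reconstruction becomes impossible, and the number of inspected entries is optimal up to a constant factor in the ranges given by Corollary \ref{cor:tight}.

Several questions remain. We do not know whether a polynomial--time algorithm can reach the exact threshold $s/d=s'/d'<1/(2(r+1))$ of Theorem \ref{thm:threshold}. We have not shown that our sampling bounds are tight when $n/r<d<(n/r)\ln n$, or when the stability is so small that the term $F$ dominates. Finally, our algorithms, like the RBP algorithm, rely on exact tests for zero. Handling small noise in all entries together with the gross errors would require a quantitative form of stability.

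\end{document}
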